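\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Dependence on the Dual Dimension in\\ Smooth Nonconvex--Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the dimension $q$ of the maximization variable affects the cost of $\min_x\max_y g(x,y)$, for $g$ smooth, nonconvex in $x$ and concave in $y$. Let $x$ be unconstrained and of unrestricted dimension, let $y$ range over a Euclidean ball, and fix the smoothness, the diameter and the initial gap. Then finding an $\eps$-stationary point of the Moreau envelope of $\max_y g(\cdot,y)$ takes $\Theta(\eps^{-2}\min\{q,1/\eps\})$ value-and-gradient queries, for deterministic and randomized algorithms alike. Hence the $\eps^{-3}$ rate of Thekumparampil, Jain, Netrapalli and Oh is already unimprovable with order $1/\eps$ dual variables, and can be improved with fewer. Earlier hard instances use a fresh block of dual variables in each of $\eps^{-2}$ stages. We also show that $O(q+\sqrt q\,\eps^{-2})$ queries suffice when $g$ is affine in $y$. At $q=1/\eps$, general concavity is therefore polynomially harder than linearity. Our upper bounds count queries and not arithmetic operations.
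\end{abstract}

\section{Introduction}
We are concerned with the number of first-order queries needed for the problem
\begin{align}\label{eq:problem}
\min_{x\in\R^p}\Big[f(x)=\max_{y\in\cY}g(x,y)\Big],\qquad \cY\subset\R^q,\quad g\text{ is $L$-smooth and concave in }y.
\end{align}
Let $D$ be the diameter of the convex set $\cY$, let $\Delta$ bound the initial gap of $f$, and put
\[
A=\frac{L\Delta}{\eps^2},\qquad B=\frac{LD}{\eps}.
\]
The Prox-DIAG method of Thekumparampil, Jain, Netrapalli and Oh~\cite{TJNO19} finds an $\eps$-stationary point with $\widetilde O(AB)=\widetilde O(\eps^{-3})$ queries. It takes $O(A)$ proximal steps and solves a new saddle point problem in each of them. Its authors asked whether this rate can be improved. When $p$ and $q$ are both unrestricted, recent work shows that only the logarithms can be removed~\cite{PZL26,WGY26,ZXS26,W26}.

The instances behind those lower bounds give every stage its own block of dual variables. In~\cite{PZL26}, for example, $q$ is of order $\eps^{-3}$. Often, however, $y$ is a short vector of multipliers or weights, and the experiment in~\cite{TJNO19} has nine of them. For small $q$, a cutting-plane method solves each subproblem with $\widetilde O(q)$ queries. One may hope to do much better than $A$ independent solves, because consecutive subproblems are close to each other and share the same dual variables. Such sharing does help when $g$ is strongly convex in $x$ with condition number $\kappa$, where the factor $q\sqrt\kappa$ of nested methods can be reduced to $\sqrt{q\kappa}$~\cite{FG26}.

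Our main result is that in the nonconvex case it saves only logarithms. If $\cY$ is a ball, $B$ exceeds a constant and $A\gtrsim\log B$, the query complexity over all primal dimensions is
\begin{align}\label{eq:main}
\Theta\big(A\min\{q,B\}\big).
\end{align}
The lower bound holds for all randomized algorithms, on instances with $\widetilde O(A)$ primal variables and a smooth $f$. It rests on a concave maximization problem, which we call a \emph{lock}, that takes $\Omega(\min\{q,B\})$ queries although it differs from a known function by only $O(\eps^2/L)$. A perturbation this small can be exchanged for an independent one while $x$ moves by $O(\eps/L)$. The same dual variables can thus carry a new lock at every stage.

The upper bound $O(qA)$ comes from a center of gravity method that keeps all of its cuts as the proximal center moves. It pays the usual logarithm of cutting-plane methods once, and not in every subproblem.

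Finally, a theme of~\cite{TJNO19} is that general concave dependence on $y$ admits the same rates as linear dependence. We show that this fails once $q$ is taken into account. On a ball, functions affine in $y$ need only $O(q+\sqrt q\,A)$ queries.

\bigskip\noindent
\textbf{Summary of contributions}: Table~\ref{tab:results} compares the following with earlier bounds.\\
1. A randomized lower bound $\Omega(A\min\{q,Lr/\eps\})$ for every $\cY$ containing a ball of radius $r$, when $\eps\lesssim\min\{Lr,\sqrt{L\Delta}\}$ (Theorem~\ref{thm:lower}).\\
2. A deterministic upper bound $O(qA+q\log(2+q+B))$ for every convex body $\cY$ (Theorem~\ref{thm:upper}).\\
3. A polynomial separation between affine and concave dependence on $y$, on a ball (Theorem~\ref{thm:affine}).

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\toprule
$g(x,\cdot)$ & \textbf{Dimension} & \textbf{Earlier lower bound} & \textbf{Earlier upper bound} & \textbf{This paper}\\
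\midrule
Concave & $q\le1/\eps$ & $\Omega(\eps^{-2})$ \cite{CDHS20} & $\widetilde O(q\eps^{-2})$ & $\Theta(q\eps^{-2})$\\
Concave & $q\ge1/\eps$ & $\Omega(\eps^{-3})$ if $q\gtrsim\eps^{-3}$ \cite{PZL26} & $O(\eps^{-3})$ \cite{PZL26} & $\Theta(\eps^{-3})$\\
Affine & $q\le\eps^{-2}$ & $\Omega(\eps^{-2})$ \cite{CDHS20} & $O(\min\{q,1/\eps\}\eps^{-2})$ & $O(\sqrt q\,\eps^{-2})$\\
\bottomrule
\end{tabular}
\caption{Queries needed on a $q$-dimensional ball, with $L=\Delta=D=1$ and $p$ unrestricted. The lower bound of \cite{PZL26} is for deterministic algorithms. The uncited entries come from solving each proximal subproblem separately.}
\label{tab:results}
\end{table}

\bigskip\noindent
\textbf{Related works}:
Wu, Gu and Yang~\cite{WGY26} and Zhang, Xu and So~\cite{ZXS26} prove $\Omega(AB)$ for zero-respecting algorithms. Pan, Zheng and Li~\cite{PZL26} prove it for all deterministic algorithms and give a matching method. Wu et al.~\cite{W26} cover randomized algorithms and finite sums. Their dimension may be exponentially large, and they raise the question of polynomial dimension. Theorem~\ref{thm:lower} answers it for a single function, with the optimal number of dual variables. The strategy of inserting separate dual chains into a nonconvex chain goes back to the strongly concave case~\cite{LTZJ21,ZYGKH21}.

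On the primal side we adapt the randomly rotated chain of Carmon et al.~\cite{CDHS20}, with a smooth progress indicator similar to that of Arjevani et al.~\cite{ACD23}. The lock starts from the classical hardness of convex optimization on a cube~\cite{NY83,BGP17} and uses local smoothing~\cite{GN15}. A randomized lower bound linear in the dimension is also known for quadratics~\cite{BHSW20}, but those instances are not small perturbations of one known function, which is the property we need.

Cutting-plane methods for convex--concave problems with one small block are studied in~\cite{G20,G21,FG26}. Our method builds on the center of gravity method~\cite{Lev65,New65}, and its stopping rule is an accuracy certificate in the spirit of~\cite{NOR10}. For affine functions we combine Mirror-Prox~\cite{Nem04}, with a known part of the operator treated implicitly as in~\cite{Tse00}, and the lazy reuse of derivatives from~\cite{DCJ23}.

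\bigskip\noindent
\textbf{Notations}: $\|\cdot\|$ denotes the Euclidean or operator norm, $s_+=\max\{s,0\}$, and $u_{<t}=(u_1,\dots,u_{t-1})$. A convex body is a compact convex set with nonempty interior. The symbols $O,\Omega,\Theta,\lesssim$ hide absolute constants, and $\widetilde O$ also hides logarithms.

\bigskip\noindent
\textbf{Paper organization}: Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} gives the upper bounds. Section~\ref{sec:conc} concludes. The appendix contains the remaining proofs.

\section{Preliminaries and background material}\label{sec:prelim}
\subsection{Minimax problems and the oracle model}
A function is \emph{$L$-smooth} if its full gradient is $L$-Lipschitz. This agrees with the convention of~\cite{TJNO19} up to a factor of two. The convex body $\cY\subset\R^q$ is known to the algorithm, as are $p,L,\Delta$ and $\eps$.

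\begin{definition}
A function $g:\R^p\times\cY\to\R$ is \emph{admissible} if it is $L$-smooth and concave in $y$, and $f(0)-\inf f\le\Delta$.
\end{definition}

For admissible $g$, the functions $g(\cdot,y)+\frac L2\|\cdot\|^2$ and $f+\frac L2\|\cdot\|^2$ are convex. So $f+L\|\cdot-x\|^2$ is $L$-strongly convex and has a unique minimizer $\hat x$. Its minimum value is the Moreau envelope $f_{1/2L}(x)$, which satisfies~\cite{DD19,TJNO19}
\begin{align}\label{eq:moreau}
\nabla f_{1/2L}(x)=2L(x-\hat x),\qquad f(x)-f_{1/2L}(x)\ge\tfrac L2\|x-\hat x\|^2.
\end{align}

\begin{definition}
A point $x$ is an \emph{$\eps$-first order stationary point ($\eps$-FOSP)} if $\|\nabla f_{1/2L}(x)\|\le\eps$.
\end{definition}

If $f$ is itself $L$-smooth, then $\nabla f(\hat x)=2L(x-\hat x)$, so every $\eps$-FOSP has $\|\nabla f(x)\|\le\frac32\eps$.

A \emph{query} at any $(x,y)\in\R^p\times\cY$ returns $g$, $\nabla_xg$ and $\nabla_yg$ there. An algorithm chooses its queries and its output as measurable functions of the earlier replies and of a random seed. The \emph{query complexity} is the smallest budget with which some algorithm outputs an $\eps$-FOSP with probability at least $1/2$, for every $p$ and every admissible $g$. It is known that a deterministic algorithm achieves $O((1+A)(1+B))$~\cite[Theorem 3.3]{PZL26}.

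\subsection{Two facts from convex geometry}
\begin{lemma}[\cite{Gru60,LV07,Bal97}]\label{lem:geom}
(a) Under a log-concave probability density on $\R^d$, every closed half-space containing the mean has probability at least $1/e$.

(b) If $u$ is uniform on the unit sphere of $\R^d$, $\|x\|\le1$ and $\alpha>0$, then $\Pr[\ip ux\ge\alpha]\le e^{-d\alpha^2/2}$.
\end{lemma}

\section{Lower bound for the nonconvex concave problem}\label{sec:lower}
Our hard function $f$ has $T$ hidden directions that must be found one after another. We choose $g$ so that the next direction is invisible until the algorithm opens a lock in $n$ dual variables. We study one lock first and then chain $T$ of them.

\subsection{Conceptual version: a single lock}
For $v\in\R^n$, define a smoothed maximum norm and a list of the nearly largest coordinates:
\[
S(v)=\min_{s\ge0}\Big\{s+2n\sum_{i=1}^n(|v_i|-s)_+^2\Big\},\qquad
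\cL(v)=\big\{(i,v_i):|v_i|\ge\|v\|_\infty-1/n\big\}.
\]
The following properties are proved in Appendix~\ref{app:S}.

\begin{lemma}\label{lem:S}
$S$ is convex, nonnegative, $4n$-smooth, and $1$-Lipschitz with respect to $\|\cdot\|_\infty$. It satisfies $\|v\|_\infty-\frac18\le S(v)\le\|v\|_\infty$. The list $\cL(v)$ determines $S(v)$ and $\nabla S(v)$.
\end{lemma}

A lock has a secret \emph{key} $b$, uniform on $[-1,1]^n$. A guess $y\in\R^n$ \emph{opens} the lock if $\|y-b\|_\infty\le\frac14$. Any other guess is answered with $\cL(y-b)$. Informally, a reply reveals the largest coordinate of $y-b$, and at most one more new coordinate on average, since near-ties are rare.

\begin{lemma}\label{lem:lock}
Let $n\ge2$. A deterministic adaptive strategy opens the lock within $k$ guesses with probability at most $\frac14+\frac{2k}n$.
\end{lemma}

\begin{proof}
Extend the strategy arbitrarily to all sequences of lists, and stop every run at the first opening or after $k$ guesses. Fix a coordinate $i$. Consider the auxiliary run in which coordinate $i$ is deleted from $y-b$, both in the opening test and in forming the list. Let $y^1,\dots,y^\tau$ be its guesses, and put
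\[
e_j=\max_{l\ne i}|y^j_l-b_l|,\qquad d_j=|y^j_i-b_i|.
\]
The quantities $\tau$, $y^j$ and $e_j$ are independent of $b_i$, which has density $\frac12$. Therefore the events
\[
E_i=\{d_\tau\le\tfrac14\},\qquad E_i'=\{e_j-\tfrac1n\le d_j\le e_j\text{ for some }j\le\tau\}
\]
have probabilities at most $\frac14$ and $\frac kn$. Let $E_i''$ be the event that, at some guess $y$ of the \emph{true} run, $i$ is the unique maximizer of $|y_l-b_l|$ over $l$. Each guess has at most one unique maximizer, so $\sum_i\Pr[E_i'']\le k$.

Suppose that neither $E_i'$ nor $E_i''$ occurs. If the two runs agree up to and including guess $j$, then $d_j\le e_j$, and hence $d_j<e_j-\frac1n$. Coordinate $i$ then affects neither the opening test nor the list. By induction the two runs coincide, so an opening in the true run implies $E_i$. The opening probability is thus at most $\frac14+\frac kn+\Pr[E_i'']$. Averaging over $i$ finishes the proof.
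\end{proof}

\subsection{Chaining the locks}
Fix three nondecreasing functions on $\R$ with Lipschitz derivatives:
\begin{itemize}
\item $\psi$ is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$, and $\psi'\le4$;
\item $\phi$ takes values in $[0,6]$, and $\phi'\le2$ with equality on $[-1,1]$;
\item $\zeta(s)$ equals $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-\frac12$ for $s\ge1$.
\end{itemize}
Take orthonormal vectors $u_1,\dots,u_T\in\R^p$ and keys $b_1,\dots,b_T\in[-1,1]^n$. Write $z_t=\ip{u_t}x$ and $z_0=1$. With $R=30\sqrt T$ and the cutoff $\omega(x)=1-\psi(\|x\|/(2R))$, the value function will be
\[
F(x)=\tfrac12\|x\|^2-\omega(x)H(x),\qquad H(x)=\sum_{t=1}^T\psi(z_{t-1})\phi(z_t).
\]
Lock $t$ is switched on by the gate
\[
\chi_t(x)=\omega(x)\,\psi(z_{t-1})\,\theta_t(x),\qquad
\theta_t(x)=\Big(1-16\sum_{s=t}^T(z_s-\tfrac14)_+^2\Big)_+^2 .
\]
Define the penalties $P_t(x,y)=\zeta\big(56S(y-b_t)-\phi(z_t)\big)$ and $P_0(y)=\zeta\big(56S(y)-56\big)$, and set
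\begin{align}\label{eq:G}
G(x,y)=F(x)-\sum_{t=1}^T\chi_t(x)P_t(x,y)-\Big(1-\sum_{t=1}^T\chi_t(x)\Big)P_0(y).
\end{align}
The known penalty $P_0$ stays within a constant of every $P_t$. It keeps $G$ smooth in $x$ even when $y$ is far from the cube. The next lemma is proved in Appendix~\ref{app:G}.

\begin{lemma}\label{lem:G}
There is an absolute constant $\ell\ge1$ for which the following hold.
\begin{enumerate}
\item[(a)] $G(x,\cdot)$ is concave on $\R^n$. Its maximum equals $F(x)$ and is attained in $[-1,1]^n$.
\item[(b)] $F$ and $(x,y)\mapsto G(x,y/\sqrt n)$ are $\ell$-smooth.
\item[(c)] $F(0)-\inf F\le6T$, and $\|\nabla F(x)\|>1$ whenever $\|x\|\ge R$ or $z_T<1$.
\end{enumerate}
\end{lemma}

We now describe what a query reveals. Call $x$ \emph{$t$-blind} if $\|x\|>2R$, or if $z_s<\frac14$ for all $s\ge t$. Let $G_t$ be obtained from~\eqref{eq:G} by deleting the indices above $t$ from $H$ and from both sums over gates, and deleting $z_t,\dots,z_T$ from every $\theta_s$.

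\begin{lemma}\label{lem:hide}
$G_t$ depends only on $u_{\le t}$ and $b_{\le t}$. If $x$ is $t$-blind, then $G=G_t$ near $(x,y)$. For any $x$, if $y$ does not open lock $t$, then the value and gradient of $G_t$ at $(x,y)$ are determined by $u_{<t}$, $b_{<t}$ and $\cL(y-b_t)$.
\end{lemma}

\begin{proof}
The first claim holds by definition. Near a $t$-blind point, either $\omega=0$ or all deleted terms vanish, which gives the second. For the third, gate $t$ of $G_t$ equals $\omega\,\psi(z_{t-1})$, so $u_t$ and $b_t$ enter only through the term
\[
-\omega(x)\,\psi(z_{t-1})\big(\phi(z_t)+P_t(x,y)\big).
\]
On the open set $\|y-b_t\|_\infty>\frac14$, Lemma~\ref{lem:S} gives $56S(y-b_t)-\phi(z_t)>7-6=1$. There $\zeta$ is linear, and $\phi(z_t)+P_t=56S(y-b_t)-\frac12$. Thus $u_t$ cancels, and the last part of Lemma~\ref{lem:S} applies.
\end{proof}

\begin{theorem}[Lower bound in dual dimension $q$]\label{thm:lower}
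There are absolute constants $c,C>0$ with the following property. Let $\cY\subset\R^q$ contain a ball of radius $r$, and let $\eps\le c\min\{Lr,\sqrt{L\Delta}\}$. Put $\bar q=\min\{q,Lr/\eps\}$ and let $p\ge CA\log(A\bar q)$. For every randomized algorithm that makes at most $cA\bar q$ queries, there is an admissible $g$ on $\R^p\times\cY$ on which, with probability at least $3/4$, the output $x$ has $\|\nabla f(x)\|>2\eps$ and is not an $\eps$-FOSP. For this $g$, the function $f$ is $L$-smooth and the maximum over $y$ is always attained in the ball.
\end{theorem}

\noindent\textbf{Remark 1}: Since $f$ is smooth, gradient descent with an exact maximization oracle solves these instances in $O(A)$ steps. The extra factor $\bar q$ is entirely the cost of maximization, and no form of warm starting reduces it.

\begin{proof}
\textbf{Scaling.} Center the ball at the origin, and put
\[
\lambda=\frac{2\ell\eps}L,\quad T=\Big\lfloor\frac A{24\ell}\Big\rfloor,\quad n=\min\{q,\lfloor r/\lambda\rfloor\},\quad
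g(x,y)=\frac{L\lambda^2}\ell\,G\Big(\frac x\lambda,\frac{(y_1,\dots,y_n)}{\lambda\sqrt n}\Big).
\]
For small $c$ we have $T\ge17$ and $n\ge1$, and the budget is at most $N=\lfloor nT/32\rfloor$. The scaled cube has radius $\lambda n\le r$, so it lies in the ball. By Lemma~\ref{lem:G}, $g$ and $f(x)=(L\lambda^2/\ell)F(x/\lambda)$ are $L$-smooth, and the initial gap is at most $24\ell T\eps^2/L\le\Delta$. Also $\nabla f(x)=2\eps\nabla F(x/\lambda)$.

It remains to show that $N$ queries to $G$ leave $\|\nabla F\|>1$ at the output with probability at least $3/4$. Draw $(u_t)$ as a uniformly random orthonormal frame, and draw the keys independently and uniformly. By averaging, it suffices to treat a deterministic algorithm.

\medskip\noindent\textbf{A simulated run.} Keep a stage counter $t$, initially $1$. Answer each query using $G_t$, and then increase $t$ if the query opened lock $t$. Stop if $t$ exceeds $T$. By Lemma~\ref{lem:hide}, the transcript at the start of stage $t$ is a function of $(u_{<t},b_{<t})$. Given these, the dual queries of stage $t$ form a strategy for the lock with the independent key $b_t$.

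Call a stage \emph{short} if it is completed within $\lfloor n/8\rfloor$ queries. By Lemma~\ref{lem:lock}, each stage is short with conditional probability at most $\frac12$. (For $n<8$ no stage is short.) Hence at least $3T/4$ stages are short with probability at most $e^{-T/8}\le\frac18$, by the Azuma--Hoeffding inequality. Any other completed stage uses more than $n/8$ queries. So, with probability at least $\frac78$, the counter is still at most $T$ after $N$ queries.

\medskip\noindent\textbf{The simulation is faithful.} Regard the output as point number $N+1$. Fix $j\le N+1$ and $s\le T$. Whether point $j$ is issued in a stage $t\le s$, and if so its value $x$, are determined by $(u_{<s},b_{\le s})$. Given these, $u_s$ is uniform on the unit sphere of a subspace of dimension at least $p-T$. By Lemma~\ref{lem:geom}(b),
\[
\Pr\big[t\le s,\ \|x\|\le2R,\ \ip{u_s}x\ge\tfrac14\big]\le\exp\Big(-\frac{p-T}{128R^2}\Big).
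\]
As $R^2=900T$, the sum over all $(N+1)T$ pairs is at most $\frac18$ when $C$ is large.

With probability at least $\frac34$, therefore, the counter never exceeds $T$ and every point issued in stage $t$ is $t$-blind. By Lemma~\ref{lem:hide}, the simulated run is then the true run. Its output has $\|x\|>2R$ or $z_T<\frac14$, and Lemma~\ref{lem:G}(c) gives $\|\nabla F(x)\|>1$.
\end{proof}

Adding a small quadratic term gives the same conclusion under strong concavity (Appendix~\ref{app:sc}).

\begin{corollary}[Strongly concave case]\label{cor:sc}
Let $A$ and $L/\mu$ exceed an absolute constant, and let $\cY$ contain a ball of radius $\eps\sqrt{2/(\mu L)}$. On admissible functions that are $\mu$-strongly concave in $y$, finding $x$ with $\|\nabla f(x)\|\le\eps$ with probability $1/2$ takes $\Omega(A\min\{q,\sqrt{L/\mu}\})$ queries.
\end{corollary}

\section{Upper bounds in terms of the dual dimension}\label{sec:upper}
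A separate cutting-plane run for each proximal step would miss Theorem~\ref{thm:lower} by logarithmic factors. We use one run and let its proximal center move. Put
\[
\rho=\frac\eps{4L},\qquad\delta=L\rho^2,\qquad\beta=\frac{q+1}\delta.
\]
A query at $(x^i,y^i)$, with slope $v^i=\nabla_yg(x^i,y^i)$, yields the \emph{cut}
\begin{align}\label{eq:cut}
m_i(x,y)=g(x^i,y^i)+\ip{v^i}{y-y^i}+\tfrac L2\|x-x^i\|^2\ \ge\ g(x^i,y)+\tfrac L2\|x-x^i\|^2.
\end{align}
Let $M_k$ be the minimum of the cuts held at iteration $k$, and let $Z_k(x)=\int_\cY e^{\beta M_k(x,y)}\,dy$. This function is continuous and coercive, so it has a minimizer. Algorithm~\ref{alg:mcg} moves the center there and then cuts through a centroid. Its initial cuts come from the next lemma, proved in Appendix~\ref{app:warm}.

\begin{lemma}\label{lem:warm}
With $O(q\log(2+B))$ queries at $x=0$, one can find cuts whose minimum $M_0$ satisfies $\max_{y\in\cY}M_0(0,y)\le f(0)+\delta$.
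\end{lemma}

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$g$, $\cY$, $L$, $\eps$}
\KwOut{$x_k$}
Obtain $M_0$ from Lemma~\ref{lem:warm}\;
\For{$k=0,1,\dots$}{
$x_k\leftarrow$ a minimizer of $Z_k$\;
$(y_k,s_k)\leftarrow$ the mean of the density $\pi_k\propto e^{\beta s}$ on $\{(y,s):y\in\cY,\ s\le M_k(x_k,y)\}$\;
$d_k\leftarrow\nabla_xg(x_k,y_k)$, \ $x_k^+\leftarrow x_k-\rho\,d_k/\|d_k\|$ \ (or $x_k$ if $d_k=0$)\;
Query $(x_k^+,y_k)$ and form its cut $m$\;
\If{$m(x_k,y_k)>s_k$}{\KwRet{$x_k$}}
$M_{k+1}\leftarrow\min\{M_k,m\}$\;
}
\caption{Moving Center of Gravity (MCG) for nonconvex concave problems}
\label{alg:mcg}
\end{algorithm}

Minimizing $Z_k$ has a second effect besides reducing the potential. It makes $s_k$ an almost valid upper bound on $f(x_k)$, although the algorithm has never maximized $g(x_k,\cdot)$.

\begin{lemma}\label{lem:cert}
The center $x_k$ is a convex combination of the points $x^i$ of the cuts in $M_k$, and $f(x_k)\le s_k+\delta$.
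\end{lemma}

\begin{proof}
Write $M=M_k(x_k,\cdot)$, and let $i(y)$ be the first cut that attains $M(y)$. Let $(Y,s)\sim\pi_k$. Then $Y$ has density proportional to $e^{\beta M}$, and $M(Y)-s$ is exponential with mean $1/\beta$. So $\E M(Y)=s_k+1/\beta$.

The smooth function $x\mapsto\int_\cY e^{\beta m_{i(y)}(x,y)}dy$ is at least $Z_k$, with equality at $x_k$. Its gradient therefore vanishes at $x_k$, which says that $x_k=\E\,x^{i(Y)}$.

Fix $y\in\cY$. Shrinking $\cY$ towards $y$ gives, for $0\le t<1$,
\[
\int_\cY e^{\beta M(y')}dy'\ \ge\ (1-t)^q\int_\cY e^{\beta M(y'+t(y-y'))}dy',
\]
with equality at $t=0$. The function $M$ is Lipschitz, with gradient $v^{i(y')}$ at almost every $y'$. Differentiating at $t=0$ yields $\E\ip{v^{i(Y)}}{y-Y}\le q/\beta$. Jensen's inequality for the convex function $g(\cdot,y)+\frac L2\|\cdot-x_k\|^2$, together with~\eqref{eq:cut}, now gives
\[
g(x_k,y)\le\E\,m_{i(Y)}(x_k,y)=\E M(Y)+\E\ip{v^{i(Y)}}{y-Y}\le s_k+\frac{q+1}\beta=s_k+\delta.\qedhere
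\]
\end{proof}

\begin{theorem}[Query complexity of MCG]\label{thm:upper}
For every convex body $\cY\subset\R^q$ and every admissible $g$, Algorithm~\ref{alg:mcg} returns an $\eps$-FOSP after $O\big(qA+q\log(2+q+B)\big)$ queries.
\end{theorem}

\noindent\textbf{Remark 2}: MCG uses function values, exact centroids and exact minimizers of $Z_k$. We make no claim about its running time.

\begin{proof}
Each iteration makes two queries and falls into one of two cases.

\medskip\noindent\textbf{Case 1: $m(x_k,y_k)>s_k$.} Smoothness gives $m(x_k,y_k)\le g(x_k,y_k)-\rho\|d_k\|+\delta$. With Lemma~\ref{lem:cert} we obtain
\[
f(x_k)-g(x_k,y_k)+\rho\|d_k\|\le2\delta.
\]
In particular $\|d_k\|\le2L\rho$, so $\|d_k\|^2/(2L)\le\rho\|d_k\|$. For every $x$,
\[
f(x)+L\|x-x_k\|^2\ge g(x_k,y_k)+\ip{d_k}{x-x_k}+\tfrac L2\|x-x_k\|^2
\ge g(x_k,y_k)-\frac{\|d_k\|^2}{2L}\ge f(x_k)-2\delta.
\]
By~\eqref{eq:moreau}, $\|x_k-\hat x_k\|\le2\rho$, and hence $\|\nabla f_{1/2L}(x_k)\|\le4L\rho=\eps$.

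\medskip\noindent\textbf{Case 2: $m(x_k,y_k)\le s_k$.} The half-space $\{s\ge m(x_k,y)\}$ contains the mean of the log-concave density $\pi_k$, and the new cut removes its interior. The normalizing constant of $\pi_k$ is $Z_k(x_k)/\beta$. So Lemma~\ref{lem:geom}(a) gives
\begin{align}\label{eq:decay}
Z_{k+1}(x_{k+1})\le Z_{k+1}(x_k)\le(1-1/e)Z_k(x_k).
\end{align}

Suppose that Case 2 occurs $K$ times. By Lemma~\ref{lem:cert}, all cuts in $M_K$ have $\|x^i\|\le K\rho$. Their slopes are thus within $L(D+K\rho)$ of the first slope $v^0$. Put
\[
W=LD(D+K\rho),\quad \tau=\frac\delta{\delta+W},\quad \gamma(y)=\max_{y'\in\cY}\ip{v^0}{y'-y},\quad I=\int_\cY e^{-\beta\tau\gamma(y)}dy.
\]
Take any $x$ and $k\le K$, and let $M=M_k(x,\cdot)$ attain its maximum $M^*$ at $y^*$. The bound on the slopes gives $|M^*-M(y)-\gamma(y)|\le W$. Since $\tau W\le\delta$ and $M$ is concave,
\[
M(y)\le M^*-\tau\big(M^*-M(y)\big)\le M^*+\delta-\tau\gamma(y),\qquad
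M\big((1-\tau)y^*+\tau y\big)\ge M^*-\delta-\tau\gamma(y).
\]
Integrating these bounds, we get
\begin{align}\label{eq:two}
\tau^qe^{\beta(M^*-\delta)}I\ \le\ Z_k(x)\ \le\ e^{\beta(M^*+\delta)}I.
\end{align}
For $M_0(0,\cdot)$ we have $M^*\le f(0)+\delta$. For $M_K(x_K,\cdot)$, Lemma~\ref{lem:cert} gives $M^*\ge s_K\ge f(0)-\Delta-\delta$. Combining \eqref{eq:decay}, \eqref{eq:two} and $Z_0(x_0)\le Z_0(0)$,
\[
K\log\frac e{e-1}\le\beta(\Delta+4\delta)+q\log\frac1\tau\le(q+1)(16A+4)+2q\log(1+4B)+q\log(1+K).
\]
Here we used $1/\tau=1+4B(4B+K)$. Finally, $\log\frac e{e-1}>0.45$ and $q\log(1+K)\le\frac14(1+K)+q\log(4q)$. This bounds $K$ as claimed, and Lemma~\ref{lem:warm} bounds the remaining queries.
\end{proof}

\begin{corollary}[Tight complexity]\label{cor:tight}
There is an absolute constant $C$ such that the following hold for both the deterministic and the randomized query complexity.
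\begin{enumerate}
\item[(a)] If $\cY$ is a ball, $B\ge C$ and $A\ge C\log B$, the complexity is $\Theta(A\min\{q,B\})$.
\item[(b)] For every convex body $\cY\subset\R^q$ and all sufficiently small $\eps$, the complexity is $\Theta(qA)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives both lower bounds. For the upper bounds, use Theorem~\ref{thm:upper} when $q\le B$ and \cite[Theorem 3.3]{PZL26} when $q>B$.
\end{proof}

\subsection{Functions that are affine in the dual variable}
Now let $g(x,y)=a(x)+\ip{h(x)}y$. The coupling near a point is then described by the Jacobian of $h$, which $q+1$ queries determine. After $s$ proximal steps, this Jacobian is still accurate enough to solve a subproblem with $O(s)$ queries. Refreshing it every $\sqrt q$ steps gives the following bound, proved in Appendix~\ref{app:affine}.

\begin{theorem}[Affine dependence on $y$]\label{thm:affine}
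Let $\cY\subset\R^q$ be a ball, and let $g$ be admissible and affine in $y$. A deterministic algorithm finds an $\eps$-FOSP with $O(q+\sqrt q\,A)$ queries.
\end{theorem}

For $L=\Delta=D=1$ and $q=\lceil1/\eps\rceil$, affine functions thus need $O(\eps^{-5/2})$ queries, while concave ones need $\Theta(\eps^{-3})$. In particular, no family affine in $y$ could replace the locks in Theorem~\ref{thm:lower}.

\section{Conclusion}\label{sec:conc}
On a ball, and with the primal dimension unrestricted, the $\eps^{-3}$ rate of Prox-DIAG can be improved by more than logarithms only if there are fewer than order $1/\eps$ dual variables. Below that threshold the best possible cost is order $q$ queries per proximal step, as stated in~\eqref{eq:main}.

We leave three questions. We have not proved that the factor $\sqrt q$ in Theorem~\ref{thm:affine} is necessary. Our instances have $\widetilde O(\eps^{-2})$ primal variables, and fewer might suffice. Lastly, the gates use nonconvexity in $x$, so our argument does not decide whether the $\sqrt{q\kappa}$ rate of~\cite{FG26} is optimal in the strongly convex case.

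\appendix
\section*{Appendix}
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:S}}\label{app:S}
The sum in the definition of $S$ is the squared distance from $v$ to $[-s,s]^n$. Hence
\[
S(v)=\min_w\big\{\|w\|_\infty+2n\|v-w\|^2\big\}
\]
is a Moreau envelope of $\|\cdot\|_\infty$. It is therefore convex, $4n$-smooth, $1$-Lipschitz for $\|\cdot\|_\infty$, and between $0$ and $\|v\|_\infty$. Keeping only the largest coordinate in the sum gives $S(v)\ge\|v\|_\infty-\frac1{8n}$.

The derivative of the objective in $s$ is $1-4n\sum_i(|v_i|-s)_+$, which is negative for $s<\|v\|_\infty-\frac1n$. So the minimization may be restricted to $s\ge(\|v\|_\infty-\frac1n)_+$, where unlisted coordinates contribute nothing. The list thus determines $S(v)$, the minimizer $s^*$, and $\partial_iS(v)=4n\operatorname{sign}(v_i)(|v_i|-s^*)_+$. \qed

\subsection{Proof of Lemma~\ref{lem:G}}\label{app:G}
(a) If $\chi_{t'}(x)>0$ and $t<t'$, then $z_{t'-1}>\frac12$, which forces $\theta_t(x)=0$. So at most one gate is nonzero at any $x$, and it lies in $[0,1]$. All penalties are nonnegative and convex in $y$, because $\zeta$ is convex and nondecreasing. Hence $G(x,\cdot)$ is concave and at most $F(x)$. If gate $t$ is nonzero, equality holds at $y=b_t$, where $P_t=P_0=0$. If all gates vanish, it holds at $y=0$.

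(b) Call a function \emph{tame} if it and its gradient are Lipschitz with absolute constants. A tame scalar function of a tame function is tame. So is a product of two tame functions that are bounded by absolute constants.

By Lemma~\ref{lem:S}, $y\mapsto S(y/\sqrt n-b)$ is tame. So $P_0$ and every $P_t$ are tame after the rescaling. Since $\zeta$ is $1$-Lipschitz,
\[
|P_t-P_0|\le56\,|S(y-b_t)-S(y)|+|56-\phi(z_t)|\le112.
\]
The cutoff has $\|\nabla\omega\|\le2/R$ and is $O(R^{-2})$-smooth. The function $\sigma=\sum_{s\ge t}(z_s-\frac14)_+^2$ is $2$-smooth, with $\|\nabla\sigma\|=2\sqrt\sigma\le\frac12$ wherever $\sigma\le\frac1{16}$. From $\nabla\theta_t=-32(1-16\sigma)_+\nabla\sigma$ we see that $\theta_t$ is tame. Hence each $\chi_t(P_t-P_0)$ is tame.

Now write $G=F-P_0-\sum_t\chi_t(P_t-P_0)$. Since $\chi_t\ge0$, the $t$-th summand has zero gradient wherever $\chi_t=0$. When we compare gradients at two points, at most two summands contribute. The sum is therefore $O(1)$-smooth, whatever $T$ is.

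It remains to treat $F$. The odd terms of $H$ depend on disjoint pairs of coordinates $z_t$, and so do the even terms. Thus $H$ is $O(1)$-smooth. Also $0\le H\le6T$, and $\|\nabla H\|\le26\sqrt T$ because $|\partial H/\partial z_t|\le2+4\cdot6$. So $\omega H$ is smooth with constant $O(1+\sqrt T/R+T/R^2)=O(1)$.

(c) We have $F(0)\le0$ and $F\ge-6T$. If $\|x\|\ge R$, then $\|\nabla F(x)\|\ge R-26\sqrt T-12T/R>1$. Otherwise $\omega=1$ near $x$, and we let $t$ be the first index with $z_t<1$. Then $\psi(z_{t-1})=1$, and the next term of $H$, if any, is nondecreasing in $z_t$. Therefore
\[
\ip{u_t}{\nabla F(x)}\le z_t-\phi'(z_t)<-1.
\]
The last step uses $\phi'=2$ on $[-1,1]$ and $\phi'\ge0$ elsewhere. \qed

\subsection{Proof of Corollary~\ref{cor:sc}}\label{app:sc}
Center the ball at the origin. A query to $\tilde g=g-\frac\mu2\|y\|^2$ can be answered with one query to $g$, so an algorithm for $\tilde g$ defines one for $g$. Take $g$ from Theorem~\ref{thm:lower} with parameters $(L/2,\Delta/2,3\eps/2)$. Since the maximum of $g$ is attained in the ball, the value function $\tilde f$ of $\tilde g$ satisfies $f-\eps^2/L\le\tilde f\le f$. Thus $\tilde g$ is admissible and $\mu$-strongly concave in $y$.

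Suppose that $\|\nabla\tilde f(x)\|\le\eps$ and $\nabla f(x)\ne0$. Let $x'$ lie at distance $\eps/L$ from $x$ in the direction $-\nabla f(x)$. Weak convexity of $\tilde f$ and smoothness of $f$ give
\[
f(x)-\frac{5\eps^2}{2L}\le\tilde f(x)-\frac{3\eps^2}{2L}\le\tilde f(x')\le f(x')\le f(x)-\frac\eps L\|\nabla f(x)\|+\frac{\eps^2}{2L}.
\]
So $\|\nabla f(x)\|\le3\eps$. Within the stated budget, Theorem~\ref{thm:lower} allows this with probability at most $1/4$. \qed

\subsection{Proof of Lemma~\ref{lem:warm}}\label{app:warm}
Query any point $(0,y^0)$, and let $\gamma(y)=\max_{y'\in\cY}\ip{v^0}{y'-y}$. By smoothness, $m_0(0,y)\le f(0)+\frac12LD^2-\gamma(y)$. So it suffices to handle the convex body $\cY'=\{y\in\cY:\gamma(y)\le LD^2\}$. Every slope $v$ obtained at $x=0$ is within $LD$ of $v^0$, and hence $|\ip v{y-y'}|\le2LD^2$ for $y,y'\in\cY'$.

Starting from $\cY'$, repeatedly query $(0,y^i)$ with $y^i$ the centroid of the current set, and keep the part where $\ip{v^i}{y-y^i}\ge0$. If some $v^i=0$, its cut is at most $f(0)$ everywhere and we stop. Otherwise, by Lemma~\ref{lem:geom}(a), the set left after $j$ steps has at most a fraction $(1-1/e)^j$ of the volume of $\cY'$.

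Suppose that all cuts exceed $f(0)+\delta$ at some $y'\in\cY'$. Then $\ip{v^i}{y'-y^i}>\delta$ for all $i$. The remaining set thus contains $(1-\tau_0)y'+\tau_0\cY'$, where
\[
\tau_0=\frac\delta{\delta+2LD^2}=\frac1{1+32B^2}.
\]
This requires $\tau_0^q\le(1-1/e)^j$, which fails for $j=\lceil3q\log(1+32B^2)\rceil$. \qed

\subsection{Proof of Theorem~\ref{thm:affine}}\label{app:affine}
Let $\cY=\{\|y\|\le r\}$, and let $J(x)\in\R^{p\times q}$ be the transposed Jacobian of $h$. One query at $x$ gives $f(x)=a(x)+r\|h(x)\|$, and $q+1$ queries give $J(x)$. Since $J(x)y=\frac12(\nabla_xg(x,y)-\nabla_xg(x,-y))$,
\begin{align}\label{eq:J}
r\,\|J(x)-J(x')\|\le L\|x-x'\|.
\end{align}
In this proof let $\rho=\eps/(2L)$ and $s=\lceil\sqrt q\rceil$. Starting from $x_0=0$, we take steps of length at most $\rho$. Whenever $s$ divides $k$, we recompute $\bar J=J(x_k)$.

\medskip\noindent\textbf{One step.} Let $\cW$ be the product of the unit balls of $\R^p$ and $\R^q$. For $w=(\xi,\eta)\in\cW$, consider the convex--concave function
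\[
\hat g(w)=g(x_k+\rho\xi,r\eta)+L\rho^2\|\xi\|^2.
\]
Split its field $V=(\nabla_\xi\hat g,-\nabla_\eta\hat g)$ as $V_0+E$, where $V_0(w)=\rho r(\bar J\eta,-\bar J^\top\xi)$ is known and monotone. Every point $x_k+\rho\xi$ is within $s\rho$ of the point where $\bar J$ was computed. By~\eqref{eq:J}, each of the two cross blocks of $E$ is $sL\rho^2$-Lipschitz. The $\xi\xi$ block is $3L\rho^2$-Lipschitz and the $\eta\eta$ block vanishes. So $E$ is $\Lambda$-Lipschitz with $\Lambda=(3+2s)L\rho^2$.

Start from $w_0=0$. Let $w_j'\in\cW$ solve the strongly monotone affine variational inequality
\[
\ip{V_0(w_j')+E(w_j)+\Lambda(w_j'-w_j)}{w-w_j'}\ge0\qquad\text{for all }w\in\cW,
\]
and let $w_{j+1}$ be the projection of $w_j-V(w_j')/\Lambda$ onto $\cW$. This costs two queries. For $w\in\cW$, the projection, the variational inequality and the Lipschitz bound give, in turn,
\begin{align*}
\ip{V(w_j')}{w_{j+1}-w}&\le\tfrac\Lambda2\big(\|w_j-w\|^2-\|w_{j+1}-w\|^2-\|w_{j+1}-w_j\|^2\big),\\
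\ip{V_0(w_j')+E(w_j)}{w_j'-w_{j+1}}&\le\tfrac\Lambda2\big(\|w_{j+1}-w_j\|^2-\|w_j'-w_j\|^2-\|w_j'-w_{j+1}\|^2\big),\\
\ip{E(w_j')-E(w_j)}{w_j'-w_{j+1}}&\le\tfrac\Lambda2\big(\|w_j'-w_j\|^2+\|w_j'-w_{j+1}\|^2\big).
\end{align*}
Their sum is $\ip{V(w_j')}{w_j'-w}\le\frac\Lambda2(\|w_j-w\|^2-\|w_{j+1}-w\|^2)$. After $N=4(3+2s)$ iterations, the average $(\bar\xi,\bar\eta)$ of the $w_j'$ therefore has primal--dual gap at most $\Lambda/N=L\rho^2/4$. The point $x_{k+1}=x_k+\rho\bar\xi$ satisfies
\begin{align}\label{eq:step}
f(x_{k+1})\le\min_{\|x-x_k\|\le\rho}\big\{f(x)+L\|x-x_k\|^2\big\}+\tfrac14L\rho^2.
\end{align}

\medskip\noindent\textbf{Number of steps.} If $x_k$ is not an $\eps$-FOSP, then $d=\|x_k-\hat x_k\|>\rho$. Move a fraction $\rho/d$ of the way from $x_k$ to $\hat x_k$. By convexity and~\eqref{eq:moreau}, the minimum in~\eqref{eq:step} is at most $f(x_k)-\frac\rho d\cdot\frac L2d^2\le f(x_k)-\frac12L\rho^2$. We may thus return $x_k$ as soon as $f(x_{k+1})>f(x_k)-\frac14L\rho^2$, which happens within $1+16A$ steps. Each step costs $O(s)$ queries, and every $s$-th step costs $q+1$ more. The total is $O(q+\sqrt q\,A)$. \qed

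\end{document}
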